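# SUBQUADRATIC DUAL REFORMULATIONS FOR WASSERSTEIN UNCERTAINTY SETS IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the linear program obtained by dualizing a worst-case expectation over a Euclidean Wasserstein ball supported on $n$ given points of $\mathbb R^m$, as is done in distributionally robust stochastic dual dynamic programming. This program has $n^2$ constraints. For each fixed $m\ge2$ we give exact reformulations that are asymptotically smaller. If the points are drawn independently from a bounded density on a cube, then with high probability $O(n^{4/3})$ variables and constraints suffice, with an extra factor $\log^{2/3}n$ when $m=2$. For arbitrary points with $B$-bit integer coordinates, $O(Bn^{2-\delta})$ suffice, where $\delta>0$ depends only on $m$. These reformulations have $O(n^2)$ nonzero coefficients. For almost every support, any extended formulation of the dual constraints needs $\Omega(n^2/\log n)$ of them.

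**Key words.** distributionally robust optimization, Wasserstein distance, extended formulations, stochastic dual dynamic programming

**AMS subject classifications.** 90C15, 90C05, 90C47

## 1. Introduction.

A distributionally robust optimization model evaluates a decision by its largest expected cost over a set of distributions. When that set is a Wasserstein ball, the usual route to a tractable model is to dualize the inner maximization [10, 14]. If the distributions are confined to $n$ given points, the dual is a linear program with one constraint for each ordered pair of points.

Duque and Morton [6] place this dual inside every subproblem of stochastic dual dynamic programming (SDDP) [16]. The alternative, following Philpott, de Matos, and Kapelevich [17], is to compute worst-case distributions on the side. For a given collection of cuts the dual approach gives a lower bound at least as large [6, Proposition 3.2]. Yet it loses its computational advantage as $n$ grows, which Duque and Morton attribute to its quadratic number of constraints [6, section 6.3]. They also report that an attempt to derive a single-cut version returned the same formulation [6, section 3.5]. We ask whether the quadratic number of constraints is a property of the uncertainty set, or only of the way it has been written.

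Smaller formulations for optimal transport have come from sparse networks. For points on a planar grid, $O(n)$ arcs suffice under the one norm or the infinity norm [3, 12]. Under the Euclidean norm, the exact network of Bassetti, Gualandi, and Veneroni [3] has about $(6/\pi^2)n^2$ arcs. Their linear-size networks, like geometric spanners [15], only approximate the distance. First-order methods can avoid projecting onto the ball [21], but they do not give a linear program to embed in a subproblem. In the theory of extended formulations [20], biclique decompositions save a logarithmic factor for the unweighted analog of our constraints [1, 7]. We know of no earlier exact formulation of subquadratic size for Euclidean distances, even in the plane.

We show that in fixed dimension the quadratic size can be avoided.

- For independent samples from a bounded density on a cube, size $O(n^{4/3})$ suffices with high probability when $m\ge3$, and $O(n^{4/3}\log^{2/3}n)$ when $m=2$. For regular grids the bounds are $O(n^{4/3})$ and $O(n^{3/2})$, respectively (Theorem 4.3).
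- For every support with $B$-bit integer coordinates, size $O(Bn^{2-\delta})$ suffices, where $\delta=\delta(m)>0$ (Corollary 5.3).
- These formulations have $O(n^2)$ nonzero coefficients. For almost every support this is optimal within a logarithmic factor, and every exact network has at least $\binom n2$ arcs (Proposition 6.1).

One formulation serves all radii and all nominal distributions. The constants are large, and we do not claim a gain at the support sizes used in [6].

Our construction rests on the classical fact that optimal transport routes do not cross. Among blocks of constraints whose routes cross one another, at most one block can be nearly binding, so these blocks can share one set of inequalities. Reusing inequalities across distant parts of a polytope is an idea of Shitov [18], developed by Kwan, Sauermann, and Zhao [11], and theirs is the closest earlier work. Their upper bounds concern polytopes of fixed dimension, whereas our polyhedron has dimension $2n$. We give a sharing criterion that depends only on the cost matrix and can be applied recursively. The resulting system is an aggregated form of Balas's disjunctive formulation [2].

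Section 2 states the problem and the assumptions. Section 3 proves the sharing lemma. Section 4 treats sampled and separated supports, and section 5 treats arbitrary supports. Section 6 gives extensions and the lower bound, and section 7 concludes.

*Notation:* We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|$ for the Euclidean norm. Logarithms have base two unless indicated. Implied constants depend only on $m$ unless we say otherwise.

## 2. Problem statement.

Let $m,n\ge2$, let $\xi^1,\dots,\xi^n\in\mathbb R^m$ be distinct, and put $d_{ij}=\|\xi^i-\xi^j\|$. Let $\mathcal P$ be the set of probability vectors on these points within Wasserstein distance $r$ of a nominal vector $q$. By linear programming duality [6, section 3.2],

$$\rho(\theta):=\max_{p\in\mathcal P}\,p\cdot\theta=\min\{r\gamma+q\cdot\nu:\ \gamma\ge0,\ d_{ij}\gamma+\nu_i\ge\theta_j\ \ \forall i,j\in[n]\}.$$

Suppressing the stage index, the SDDP subproblem with affine cuts $\ell_{j\kappa}$ is

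$$\min_{x,\theta,\gamma,\nu}\ \bar cx+r\gamma+q\cdot\nu\quad\text{s.t.}\quad Ax=\bar b,\ \ x\ge0,\ \ \gamma\ge0,\tag{2.1a}$$

$$\theta_j\ge\ell_{j\kappa}(x)\quad\forall j,\kappa,\tag{2.1b}$$

$$d_{ij}\gamma+\nu_i\ge\theta_j\quad\forall i,j\in[n].\tag{2.1c}$$

Eliminating $\theta$ gives subproblem (3.9) of [6]. Our aim is to replace (2.1c).

For a matrix $D$ with rows $I$ and columns $J$, let

$$P(D)=\{(u,v)\in\mathbb R^I\times\mathbb R^J:\ u_i+v_j\le D_{ij}\ \ \forall i,j\}.$$

None of these inequalities is redundant. A *formulation* of $P(D)$ is a system of linear equations and inequalities, in $(u,v)$ and auxiliary variables, whose solution set projects onto $P(D)$. The *size* of a system is its number of variables plus its number of constraints. Its *nonzeros* are its nonzero coefficients and right-hand sides.

**PROPOSITION 2.1.** *Suppose $P(d)$ has a formulation of size $N$. Then* (2.1c) *can be replaced by a system of size $N+O(1)$, with as many nonzeros as the formulation, without changing the projection of the feasible region onto $(x,\theta,\gamma,\nu)$. In the new program, summing the optimal multipliers of* (2.1b) *over $\kappa$ gives a worst-case distribution for the optimal $\theta$.*

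*Proof.* Multiply the right-hand side of the formulation by $\gamma$ and substitute $(u,v)=(-\nu,\theta)$. For $\gamma>0$ the system projects onto $\gamma P(d)$. For $\gamma=0$ it projects onto the recession cone of $P(d)$, because projection commutes with taking the recession cone of a nonempty polyhedron. In both cases we obtain (2.1c).

Let $p$ be the vector of summed multipliers. Dualizing (2.1b) shows that the optimal $\theta$ minimizes $\rho(\theta)-p\cdot\theta$. Hence $p\in\partial\rho(\theta)$, which is the set of worst-case distributions. ∎

In particular, the optimal value is the same function of $\bar b$ as before. The replacement therefore preserves the lower bound, the possible cuts, and the information used for dynamic sampling in [6].

Each of our bounds for Euclidean distances uses one of the following assumptions, where $\phi\ge1$ and $B\ge1$.

(A.1) The points $\xi^i$ are independent, and each has a density on $[0,1]^m$ bounded by $\phi$.

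(A.2) The points lie in $[0,1]^m$, and $\|\xi^i-\xi^j\|_\infty\ge(\phi n)^{-1/m}$ for $i\ne j$.

(A.3) After a translation and a uniform scaling, all coordinates are integers of absolute value at most $2^B$.

A regular cubic grid satisfies (A.2) with $\phi=1$.

## 3. Sharing constraints among blocks.

**3.1. Models.** To allow recursion we work with a finite family $(D^k)_{k\in\mathcal F}$ of $I\times J$ matrices. A *model of the family on* $\mathcal C\subseteq I\times J$ is a linear system in $(\lambda,u,v)$ and auxiliary variables with two properties.

(M.1) In every solution, $\lambda$ is a probability vector on $\mathcal F$, and $u_i+v_j\le\sum_k\lambda_kD^k_{ij}$ for all $(i,j)\in\mathcal C$.

(M.2) For every $k$ and every $(u,v)\in P(D^k)$, there is a solution with these values of $(u,v)$ and with $\lambda_k=1$.

A model of a single matrix $D$ on $I\times J$ is a formulation of $P(D)$. Models of one family on several sets combine into a model on their union: they share $(\lambda,u,v)$ and keep separate auxiliary variables.

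Writing out (M.1) for all entries gives the *explicit model*. It has size $O(|\mathcal F|+|I||J|)$ and $O(|\mathcal F||I||J|)$ nonzeros.

**3.2. Groups of blocks.** The *cross difference* of two entries of a matrix $D$ is

$$\Delta_D(i,j;i',j')=D_{ij}+D_{i'j'}-D_{ij'}-D_{i'j}.$$

It is unchanged if we add to $D$ a function of the row or a function of the column.

Fix nonempty finite sets $\mathcal A$ and $\mathcal B$ of *slots*. A *block* $\beta$ consists of rows $i(\beta,a)$, $a\in\mathcal A$, and columns $j(\beta,b)$, $b\in\mathcal B$, with repetitions allowed. Its *entries* are the pairs $(i(\beta,a),j(\beta,b))$.

A nonempty finite set $\Gamma$ of blocks is a *group* if there are numbers $\omega_\beta\ge0$ for which two conditions hold for every $k\in\mathcal F$. First, each block is additive up to an error $\omega_\beta$:

$$D^k_{i(\beta,a),j(\beta,b)}=\alpha^{k\beta}_a+\bar\alpha^{k\beta}_b+\omega_\beta H^{k\beta}_{ab},\qquad0\le H^{k\beta}_{ab}\le1.\tag{3.1}$$

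Second, whenever $(i,j)$ and $(i',j')$ are entries of distinct blocks $\beta$ and $\beta'$,

$$\Delta_{D^k}(i,j;i',j')\ge3(\omega_\beta+\omega_{\beta'}).\tag{3.2}$$

We call $(H^{k\beta})_{(k,\beta)\in\mathcal F\times\Gamma}$ the *residual family* of the group.

**LEMMA 3.1.** *Let $\Gamma$ be a group. Any model of its residual family on $\mathcal C\subseteq\mathcal A\times\mathcal B$ extends to a model of $(D^k)$ on*

$$\{(i(\beta,a),j(\beta,b)):\ \beta\in\Gamma,\ (a,b)\in\mathcal C\}.$$

*With $w=|\mathcal A|+|\mathcal B|$, the size grows by $O(|\mathcal F|+|\Gamma|w)$ and the number of nonzeros by $O(|\mathcal F||\Gamma|w)$.*

*Proof.* Call the principal variables of the given model $(\Lambda,U,V)$. Introduce free variables $z_\beta$ and $\tau_\beta$, and add the following constraints for all $k,\beta,a,b$:

$$\lambda_k=\sum_{\beta}\Lambda_{k\beta},\qquad z_\beta=\sum_k\Lambda_{k\beta},\tag{3.3a}$$

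$$u_{i(\beta,a)}\le\sum_k\lambda_k\alpha^{k\beta}_a+\tau_\beta+\omega_\beta(U_a-1+z_\beta),\tag{3.3b}$$

$$v_{j(\beta,b)}\le\sum_k\lambda_k\bar\alpha^{k\beta}_b-\tau_\beta+\omega_\beta V_b.\tag{3.3c}$$

The counts are immediate.

We first verify (M.1). Since $\Lambda$ is a probability vector, so is $\lambda$. For $(a,b)\in\mathcal C$ and any $\beta$, the bounds $0\le H\le1$ and $\Lambda_{k\beta}\le\lambda_k$ give

$$U_a+V_b\le\sum_{k,\beta'}\Lambda_{k\beta'}H^{k\beta'}_{ab}\le\sum_k\lambda_kH^{k\beta}_{ab}+1-z_\beta.$$

Adding (3.3b) to (3.3c) and using (3.1) yields (M.1).

For (M.2), fix $k$ and $(u,v)\in P(D^k)$, and drop $k$ from the notation. Put

$$\bar u^\beta_a=u_{i(\beta,a)}-\alpha^\beta_a,\qquad\bar v^\beta_b=v_{j(\beta,b)}-\bar\alpha^\beta_b,\qquad T_\beta=\max_a\bar u^\beta_a+\max_b\bar v^\beta_b.$$

Feasibility gives $T_\beta\le\omega_\beta$. At an entry $(i,j)$ attaining $T_\beta$, equation (3.1) gives $u_i+v_j\ge T_\beta+D_{ij}-\omega_\beta$. Take such entries $(i,j)$ and $(i',j')$ in distinct blocks $\beta$ and $\beta'$. Since $u_i+v_j+u_{i'}+v_{j'}\le D_{ij'}+D_{i'j}$, condition (3.2) implies

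$$T_\beta+T_{\beta'}\le-2(\omega_\beta+\omega_{\beta'}).$$

Hence there is a block $\beta^*$ such that $T_\beta\le-2\omega_\beta$ for all $\beta\ne\beta^*$. Let $\Lambda$ put unit mass on $(k,\beta^*)$.

For $\beta=\beta^*$, set $\tau_\beta=-\max_b\bar v^\beta_b$. If $\omega_\beta=0$, set $U=0$ and $V=0$. Otherwise set

$$U_a=\max\{0,(\bar u^\beta_a-\tau_\beta)/\omega_\beta\},\qquad V_b=\max\{-1,(\bar v^\beta_b+\tau_\beta)/\omega_\beta\}.$$

In either case (3.3b)–(3.3c) hold for $\beta^*$, and $U_a\in[0,1]$ and $V_b\in[-1,0]$. If $U_a=0$ or $V_b=-1$, then $U_a+V_b\le0\le H^{\beta^*}_{ab}$. Otherwise $U_a+V_b\le H^{\beta^*}_{ab}$ by feasibility of $(u,v)$. Thus $(U,V)\in P(H^{\beta^*})$, and $(\Lambda,U,V)$ extends to a solution of the given model.

For $\beta\ne\beta^*$, set $\tau_\beta=-\max_b\bar v^\beta_b-\omega_\beta$. Then $\bar u^\beta_a-\tau_\beta\le-\omega_\beta$ and $\bar v^\beta_b+\tau_\beta\le-\omega_\beta$. These imply (3.3b)–(3.3c), because $U_a\ge0$ and $V_b\ge-1$. ∎

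For a single matrix, a group of $w\times w$ blocks therefore has a model of size $O(w^2+|\Gamma|w)$, in place of $|\Gamma|w^2$ inequalities.

## 4. Sampled and separated supports.

We first show that thin tubes through a common point form a group. We then apply Lemma 3.1 at two tube widths, and finally sum over locations and scales.

**4.1. Crossing tubes.** Write points of $\mathbb R^m$ as $(s,t)\in\mathbb R^{m-1}\times\mathbb R$. A pair $(c,g)$ of vectors in $\mathbb R^{m-1}$ denotes the line $s=c+tg$. Around it we define the half-tubes

$$\mathcal T^\pm(c,g,h)=\{(s,t):\ 1\le\pm t\le5,\ \|s-c-tg\|_\infty\le h\}.$$

Let $e(g)$ be the unit vector in the direction $(g,1)$.

**LEMMA 4.1.** *There is a constant $C_0=C_0(m)$ with the following property. Let $h>0$, let $\|g\|_\infty,\|g'\|_\infty\le6$, and let $x\in\mathcal T^-(c,g,h)$ and $y\in\mathcal T^+(c,g,h)$.*

(i) *We have $0\le\|y-x\|-e(g)\cdot(y-x)\le4mh^2$.*

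(ii) *If $\|g-g'\|_\infty\ge C_0h$, $x'\in\mathcal T^-(c,g',h)$, and $y'\in\mathcal T^+(c,g',h)$, then*

$$\|y-x\|+\|y'-x'\|-\|y'-x\|-\|y-x'\|\ge24mh^2.$$

*Proof.* Write $\hat z=z/\|z\|$, $e=e(g)$, and $e'=e(g')$. If $z\ne0$ is within distance $\zeta$ of a positive multiple of $e$, then

$$\|\hat z-e\|\le\frac{2\zeta}{\|z\|},\qquad\|z\|-e\cdot z=\frac{\|z\|}2\|\hat z-e\|^2\le\frac{2\zeta^2}{\|z\|}.\tag{4.1}$$

Part (i) follows with $z=y-x$, for which $\|z\|\ge2$ and $\zeta=2\sqrt m\,h$.

On the stated range of slopes, $g$ is a Lipschitz function of $e(g)$. We may therefore choose $C_0$ so that the hypothesis of (ii) implies $\|e-e'\|\ge12\sqrt m\,h$.

Let $o=(c,0)$, $z_1=o-x$, and $z_2=y-o$, and define $z_1',z_2'$ likewise. These four vectors have norm at least one, and (4.1) applies to them with $\zeta=\sqrt m\,h$. Hence

$$\|y-x\|\ge e\cdot(z_1+z_2)\ge\|z_1\|+\|z_2\|-4mh^2,$$

and similarly for $\|y'-x'\|$. Moreover, $\|\hat z_1-\hat z_2'\|$ and $\|\hat z_1'-\hat z_2\|$ are at least $8\sqrt m\,h$. Any two vectors of norm at least one satisfy

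$$\|z\|+\|z'\|-\|z+z'\|=\frac{\|z\|\,\|z'\|\,\|\hat z-\hat z'\|^2}{\|z\|+\|z'\|+\|z+z'\|}\ge\frac14\|\hat z-\hat z'\|^2.$$

Thus $\|y'-x\|\le\|z_1\|+\|z_2'\|-16mh^2$, and similarly for $\|y-x'\|$. Combining the four estimates proves (ii). ∎

**4.2. Two levels of sharing.** Let $Q^\pm=\{(s,t):\|s\|_\infty\le5,\ 1\le\pm t\le5\}$. Fix an integer $N\ge1$ and put $\varepsilon=1/N$. A *coarse line* is a pair $(c,g)$ with all coordinates in $\varepsilon\mathbb Z\cap[-5,5]$.

Each coarse line defines *tube coordinates* $(\sigma,t)$, where $\sigma=(s-c-tg)/\varepsilon$. In these coordinates, $\mathcal T^\pm(c,g,3\varepsilon)$ become the boxes $\|\sigma\|_\infty\le3$, $1\le\pm t\le5$, which do not depend on the line. Tile these boxes by $O(N^m)$ closed cubes of side $\varepsilon$. The preimage of a cube under the tube coordinates of a coarse line is a *cell*. Every cell has volume $N^{1-2m}$.

**PROPOSITION 4.2.** *Suppose every cell contains at most $\mu$ support points, where $\mu$ is a positive integer. Then $d$ has a model on $\{(i,j):\xi^i\in Q^-,\ \xi^j\in Q^+\}$ of size $O(N^{4m-4}+\mu^2N^{2m})$, with $O(\mu^2N^{4m-2})$ nonzeros.*

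*Proof.* Put $K=N^{m-1}$ and $w=\mu N$, and fix an integer $C_1\ge5C_0$.

*Coarse blocks.* Give each cube $\mu$ slots. They are row slots if $t<0$ on the cube, and column slots otherwise. There are $O(Kw)$ slots.

For each coarse line, fill the slots of each cube with all support points of the corresponding cell. Put the center of the cell in any slots that remain. This defines one block of the distance matrix of an enlarged point set. The variables $u,v$ of the added points are treated as auxiliary. This preserves (M.2), because any point of $P(d)$ extends to the enlarged set by making those variables sufficiently negative.

Put two coarse lines in the same class if they have the same $c$ and their slopes are congruent modulo $C_1\varepsilon\mathbb Z^{m-1}$. There are $O(K)$ classes, each with $O(K)$ lines. By Lemma 4.1 with $h=3\varepsilon$, each class is a group with $\omega=36m\varepsilon^2$. If the line $\beta=(c,g)$ has points $x_a$ and $y_b$ in its slots, its residual matrix is

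$$H^\beta_{ab}=\big(\|y_b-x_a\|-e(g)\cdot(y_b-x_a)\big)/\omega.\tag{4.2}$$

*Fine blocks.* A *fine line* is a pair $(\tilde c,\tilde g)$ with all coordinates in $\varepsilon\mathbb Z\cap[-1,1]$. Its block consists of the row and column slots whose cubes lie in

$$\{(\sigma,t):\|\sigma-\tilde c-t\tilde g\|_\infty\le5\varepsilon\}.$$

There are $O(N)$ such cubes and so $O(w)$ such slots. Discard blocks with no rows or no columns, and bring the others to a common shape by repetition. Divide the fine lines into $O(K)$ classes of $O(K)$ lines by the same rule as before.

Each fine class is a group for the residual family of each coarse group. To see this, fix a coarse line $\beta=(c,g)$. The points that $\beta$ places in the block of $(\tilde c,\tilde g)$ lie in

$$\mathcal T^\pm(c+\varepsilon\tilde c,\ g+\varepsilon\tilde g,\ 5\varepsilon^2).$$

Within a fine class these tubes have the same intercept. Their slopes have infinity norm at most $6$ and differ by at least $C_1\varepsilon^2$. By (4.2), $H^\beta$ is a distance matrix divided by $\omega$, plus row and column terms. Lemma 4.1 with $h=5\varepsilon^2$ therefore gives (3.1)–(3.2), with error $100m\varepsilon^4/\omega$ for every fine block.

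*Assembly.* For each coarse group and each fine class, start from the explicit model of the resulting residual family and apply Lemma 3.1. Combining over the fine classes gives a model of the family (4.2) on the union of all fine blocks. Apply Lemma 3.1 again, and combine over the coarse groups.

We check that every required pair is covered. Let $x\in Q^-$ and $y\in Q^+$ be support points. The line through them has intercept and slope in $[-5,5]^{m-1}$. Rounding each coordinate by at most $\varepsilon/2$ gives a coarse line whose half-tubes of width $3\varepsilon$ contain $x$ and $y$.

In the tube coordinates of that line, the line through $x$ and $y$ has intercept and slope in $[-\frac12,\frac12]^{m-1}$. Rounding again gives a fine line from which both points deviate by at most $3\varepsilon$. Every point of their cubes then deviates by at most $5\varepsilon$. Hence $x$ and $y$ occupy slots of that fine block.

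*Counting.* The three parts of the system contribute as follows.

| Part | Number of copies | Size of each | Nonzeros of each |
|---|---|---|---|
| (3.3), coarse level | $O(K)$ | $O(K^2w)$ | $O(K^2w)$ |
| (3.3), fine level | $O(K^2)$ | $O(Kw)$ | $O(K^2w)$ |
| Explicit models | $O(K^2)$ | $O(K^2+w^2)$ | $O(K^2w^2)$ |

Since $K^3w\le K^4+K^2w^2$, the size is $O(K^4+K^2w^2)$. The number of nonzeros is $O(K^4w^2)$. ∎

**4.3. Summing over scales.** The next proof uses a grid version of the well-separated pair decomposition [4].

**THEOREM 4.3.** *Let $\bar n=\phi n$. In each case below, $P(d)$ has a formulation of the stated size with $O(\bar n^2)$ nonzeros.*

(i) *Under* (A.1)*, with probability at least $1-1/n$, the size is $O(\bar n^{4/3})$ if $m\ge3$ and $O(\bar n^{4/3}\log^{2/3}\bar n)$ if $m=2$.*

(ii) *Under* (A.2)*, the size is $O(\bar n^{4/3})$ if $m\ge3$ and $O(\bar n^{3/2})$ if $m=2$.*

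*Proof.* Let $R\le1/4$ be a power of two. A *frame of scale $R$* is a map $x\mapsto\Pi(x-o)/R$, where $o\in R\mathbb Z^m\cap[0,1]^m$ and $\Pi$ is a signed permutation matrix. There are $O(R^{-m})$ such frames.

Given distinct support points $x,y$, choose $R$ with $4R\le\|x-y\|_\infty<8R$. Take $o$ nearest to their midpoint, and choose $\Pi$ so that the last coordinate of $\Pi(y-x)$ equals $\|x-y\|_\infty$. This frame maps $x$ into $Q^-$ and $y$ into $Q^+$.

Put $n_R=\bar nR^m$. A frame multiplies all distances by one constant, so Proposition 4.2 applies in it. We use the proposition in every frame with $n_R\ge1$. The pairs that remain, including those with $i=j$, satisfy $\|x-y\|_\infty<8\bar n^{-1/m}$. We write their inequalities directly. For fixed $a>1$ we shall use

$$\sum_RR^{-m}n_R^a=\bar n^a\sum_RR^{m(a-1)}=O(\bar n^a).\tag{4.3}$$

(i) Take $N=\lceil n_R^{1/(3m-3)}\rceil$ if $m\ge3$, and $N=\lceil(n_R/\log\bar n)^{1/3}\rceil$ if $m=2$. The cells do not depend on the sample, and there are $O(\bar n^2)$ of them over all frames. The expected number of points in a cell is at most

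$$n_RN^{1-2m}\le N^{m-2}+\log\bar n.$$

By Chernoff's bound, a sum of independent indicators reaches $\mu$ with probability at most $2^{-\mu}$ when $\mu$ is at least six times its mean. A union bound shows that two statements hold together with probability at least $1-1/n$. First, every cell contains at most $\mu=O(N^{m-2}+\log\bar n)$ points. Second, every cube of a fixed grid of side $\bar n^{-1/m}$ contains $O(\log\bar n)$ points. By the second statement, only $O(n\log\bar n)$ inequalities are written directly.

If $m\ge3$, then $N^{2m}=O(n_R)$ and $N^{4m-2}=O(n_R^{5/3})$. A frame therefore contributes size $O(n_R^{4/3}+n_R\log^2\bar n)$ and $O(n_R^2+n_R^{5/3}\log^2\bar n)$ nonzeros. If $m=2$, it contributes size $O(n_R^{4/3}\log^{2/3}\bar n+\log^2\bar n)$ and $O(n_R^2+\log^2\bar n)$ nonzeros. There are $O(\log\bar n)$ scales, and summing with (4.3) proves (i).

(ii) A cube of side $\ell$ now contains $O(1+\bar n\ell^m)$ points, so $O(n)$ inequalities are written directly. In the original coordinates, a cell is covered by $O(N)$ cubes of side $R/N^2$. We may thus take $\mu=O(N+n_RN^{1-2m})$.

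If $m\ge3$, the value of $N$ used in (i) gives $\mu=O(N^{m-2})$ and size $O(n_R^{4/3})$ per frame. If $m=2$, the value $N=\lceil n_R^{1/4}\rceil$ gives $\mu=O(N)$ and size $O(n_R^{3/2})$ per frame. In both cases a frame has $O(n_R^2)$ nonzeros, and (4.3) completes the proof. ∎

## 5. Arbitrary supports.

A general support may concentrate near a low-dimensional set, and its connecting segments need not cross. We now find groups using only the fact that the cost is semialgebraic.

**5.1. Two facts about semialgebraic sets.** The first fact is the theorem of Chazelle and Welzl on spanning paths of low crossing number [5]; see [13, Chapter 5]. The second is the density theorem for semialgebraic relations [8, 9].

(F.1) Let $W\subseteq\mathbb R^m\times\mathbb R^l$ be semialgebraic, with $m\ge2$. There is a constant $C$ such that any $n$ points of $\mathbb R^m$ can be ordered so that each set $\{x:(x,z)\in W\}$, $z\in\mathbb R^l$, separates at most $Cn^{1-1/m}$ pairs of consecutive points. A set separates a pair if it contains exactly one of its members.

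(F.2) Let $W\subseteq(\mathbb R^m)^4$ be semialgebraic. There is a constant $c>0$ with the following property. If $X_1,\dots,X_4\subset\mathbb R^m$ are finite and at least half of their product lies in $W$, then there are subsets $X_i'\subseteq X_i$ with $|X_i'|\ge c|X_i|$ whose product lies in $W$.

Fix a semialgebraic function $f:\mathbb R^m\times\mathbb R^m\to\mathbb R$, and write

$$\Delta(x,y;x',y')=f(x,y)+f(x',y')-f(x,y')-f(x',y).$$

Constants in this section may depend on $f$.

**LEMMA 5.1.** *There is an integer $k\ge2$ with the following property. Let $L\ge0$ be an integer, and let $Z\subset\mathbb R^m$ have $M$ points, where $k^L$ divides $M$. Then $Z\times Z$ can be partitioned into squares $X\times Y$ with $|X|=|Y|=M/k^L$, and the squares can be divided into $(k^2-1)^L$ bundles, so that $\Delta(x,y;x',y')\ge0$ whenever $(x,y)$ and $(x',y')$ lie in different squares of one bundle.*

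*Proof.* Let $c$ be a constant for which (F.2) holds for both $\{\Delta\ge0\}$ and $\{\Delta\le0\}$. Let $k\ge2/c$ be even.

Consider sets $X,Y$ of equal size divisible by $k$, and split each into two halves. By (F.2), there are $X_1,X_2$ in different halves of $X$ and $Y_1,Y_2$ in different halves of $Y$, all of size $|X|/k$, such that $\Delta$ is nonnegative throughout $X_1\times Y_1\times X_2\times Y_2$ or nonpositive throughout it. Exchanging $Y_1$ and $Y_2$ reverses the sign, so we may assume it is nonnegative. Complete these sets to partitions $X_1,\dots,X_k$ and $Y_1,\dots,Y_k$ into equal parts.

We now use induction on $L$, the case $L=0$ being trivial. Subdivide every square of a bundle as above. For each $(a,b)\in[k]^2$, form a new bundle from the subsquares $X_a\times Y_b$ of all its squares. Then merge the bundles for $(1,1)$ and $(2,2)$. Two subsquares in a new bundle either come from different old squares, or are the subsquares $(1,1)$ and $(2,2)$ of one old square. In both cases $\Delta\ge0$. Each old bundle yields $k^2-1$ new ones. ∎

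**5.2. From signs to groups.** Lemma 5.1 controls the sign of the cross differences, but (3.2) requires a margin. We obtain the margin by making $\Delta$ nearly constant on most pairs of small blocks.

**THEOREM 5.2.** *For every semialgebraic $f$ there is a $\delta\in(0,1/(7m)]$ with the following property. Let $D_{ij}=f(\xi^i,\xi^j)$, and suppose the positive cross differences of $D$ lie in at most $S\ge1$ intervals of the form $[2^\ell,2^{\ell+1})$, $\ell\in\mathbb Z$. Then $P(D)$ has a formulation of size*

$$O\big(n^{2-\delta}+Sn^{2-1/(7m)}\big)$$

*with $O(n^2)$ nonzeros.*

*Proof.* Cut each of the $S$ intervals into six half-open pieces of equal length. These pieces, together with $\{0\}$ and $(-\infty,0)$, are the *classes*. Every class other than $(-\infty,0)$ lies in $[\tau,7\tau/6]$, where $\tau\ge0$ is its left endpoint.

Order the support by (F.1), using the sets obtained from $\{\Delta\ge\tau\}$ by fixing $\tau$ and any three of the four points. Call two index quadruples *adjacent* if they differ by one in a single coordinate. If their cross differences lie in different classes, then one of the $6S+1$ left endpoints separates the two values. Hence there are $O(Sn^{4-1/m})$ adjacent pairs with values in different classes.

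Take $k$ from Lemma 5.1, and let $L=\lfloor(\log_kn)/(7m)\rfloor$. Let $M$ be the largest power of $k$ with $M\le n/k^L$. Then $k^L$ divides $M$. Cut $[n]$ into $M$ nonempty intervals of length at most $w=\lceil n/M\rceil$. Both $w$ and $k^L$ are $\Theta(n^{1/(7m)})$. The products of two intervals give $M^2$ blocks, which we pad to shape $w\times w$ by repetition.

Call a pair of blocks *irregular* if the cross differences between their entries meet more than one class. A product of four intervals is connected under adjacency, so each irregular pair contains adjacent quadruples with values in different classes. There are thus $O(Sn^{4-1/m})$ irregular pairs.

Choose one representative point from each interval, and apply Lemma 5.1 to these $M$ points. Each square then corresponds to $s^2$ blocks, where $s=M/k^L$. Number the blocks of each square from $1$ to $s^2$, uniformly at random and independently across squares. A *candidate group* consists of all blocks in one bundle that receive the same number. There are $M^2(1-k^{-2})^L$ candidate groups.

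Two given blocks fall in the same candidate group with probability at most $s^{-2}$. For some numbering, therefore, the candidate groups contain only $O(Sn^{4-1/m}/s^2)$ irregular pairs. Remove one block of each such pair and write its inequalities directly. This contributes size

$$O\big(Sn^{4-1/m}w^2/s^2\big)=O\big(Sn^{2-1/m}w^4k^{2L}\big)=O\big(Sn^{2-1/(7m)}\big).$$

What remains of each candidate group is a group. To verify this, let $\omega_\beta$ be the least error for which (3.1) holds, and take two remaining blocks $\beta,\beta'$. Their representatives have nonnegative cross difference, and the pair is not irregular. Hence all their cross differences lie in some $[\tau,7\tau/6]$ with $\tau\ge0$. Fix an entry $(i',j')$ of $\beta'$. On $\beta$ we have

$$D_{ij}=D_{ij'}+(D_{i'j}-D_{i'j'})+\Delta_D(i,j;i',j'),$$

so $\omega_\beta\le\tau/6$. Likewise $\omega_{\beta'}\le\tau/6$, and (3.2) follows.

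Apply Lemma 3.1 to each nonempty group, with the explicit model of its residual family. The total size of these models is

$$O\big(M^2w+M^2w^2(1-k^{-2})^L\big)=O(n^{2-\delta}),\qquad\delta=\frac{-\log_k(1-k^{-2})}{7m}.$$

Every block, whether removed or not, accounts for $O(w^2)$ nonzeros. There are thus $O(n^2)$ in all. ∎

**COROLLARY 5.3.** *For each $m\ge2$ there is a $\delta>0$ such that, under* (A.3)*, $P(d)$ has a formulation of size $O(Bn^{2-\delta})$ with $O(n^2)$ nonzeros.*

*Proof.* The Euclidean distance is semialgebraic. After the scaling in (A.3), each distance is the square root of an integer and is at most $\bar d=2^{B+1}\sqrt m$. A cross difference is then an algebraic integer of degree at most $16$, and its conjugates have absolute value at most $4\bar d$. If it is nonzero, the product of its conjugates is a nonzero integer. Its absolute value therefore lies in $[(4\bar d)^{-15},4\bar d]$. Thus $S=O(B)$, and Theorem 5.2 applies. ∎

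## 6. Extensions and limits.

**6.1. Unbounded distributions.** Suppose the points are independent draws from a fixed nondegenerate normal or lognormal distribution. With probability $1-O(1/n)$ they all lie in a fixed cube of side $\exp(O(\sqrt{\log n}))$, where the constants depend on the distribution. After conditioning on this event and rescaling, (A.1) holds with $\phi=n^{o(1)}$. Theorem 4.3 then gives size $n^{4/3+o(1)}$.

**6.2. Higher Wasserstein orders.** For a fixed integer order $l\ge1$, the dual constraints involve $d_{ij}^l$ in place of $d_{ij}$. This cost is semialgebraic, and under (A.3) its values are again square roots of integers. Corollary 5.3 and its proof carry over, with $\delta$ and the constants depending on $m$ and $l$.

**6.3. Nonzero coefficients.** Our formulations have fewer constraints than (2.1c), but the constraints are denser. Up to a logarithmic factor this cannot be avoided. The proof adapts the dimension argument of Shoup and Smolensky [19].

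**PROPOSITION 6.1.** *Let $m\ge2$ and $E=\binom n2$. For Lebesgue-almost every support, every formulation of $P(d)$ has at least $E/\log(E+1)$ nonzeros. Moreover, every network in which all $d_{ij}$ occur as path lengths has at least $E$ arcs.*

*Proof.* We first show that, for almost every support, the $2^E$ products of subsets of the distances are linearly independent over $\mathbb Q$. The distances are real analytic on the connected open set of configurations of distinct points. There are countably many rational relations, so it suffices to show that none holds identically.

Suppose one does, and choose it to involve the fewest distances. Write it as $F+d_{ij}G=0$, where $F$ and $G$ are multilinear polynomials in the other distances and $G\ne0$. Take a configuration in which the line through $\xi^i$ and $\xi^j$ contains no other support point. Replace $\xi^i$ by $\xi^j+t(\xi^i-\xi^j)$. Then $F$ and $G$ are analytic in $t\in\mathbb R$, and $F+|t|d_{ij}G=0$ for $t\ne0$. Continuing analytically from both signs of $t$ gives $G=0$. Such configurations are dense, so $G$ vanishes identically. This contradicts minimality.

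The claim about networks follows, because path lengths lie in the rational span of the arc lengths.

Now consider a formulation with nonzeros $c_1,\dots,c_z$. For each pair $e=\{i,j\}$, the distance $d_e$ is the maximum of $u_i+v_j$ over the formulation. Apply Cramer's rule to an optimal dual solution supported on linearly independent constraints. This gives $d_e=F_e(c)/G_e(c)$, where $G_e(c)\ne0$ and both $F_e$ and $G_e$ are determinants. They are integer polynomials of degree at most one in each $c_l$.

Multiply each of the $2^E$ products of distances by $\prod_eG_e(c)$. The results are integer polynomials in $c$ of degree at most $E$ in each variable, so they lie in the rational span of $(E+1)^z$ numbers. Linear independence gives $2^E\le(E+1)^z$. ∎

## 7. Conclusions.

In fixed dimension, the $n^2$ constraints of the dual Wasserstein subproblem can be replaced exactly by a system of subquadratic size. This holds for samples from bounded densities on a cube, for separated supports, and for all supports whose coordinates have $n^{o(1)}$ bits. The replacement preserves the lower bound of the dual SDDP algorithm. For almost every support, however, any formulation of these constraints retains a nearly quadratic number of nonzero coefficients.

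We do not know whether the exponent $4/3$ is optimal, or whether the dependence on $B$ in Corollary 5.3 can be removed. We have also not tested the formulations numerically, and their effect on running time remains open.
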